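# Feasibility Checks with Unknown Variance Can Match Any Known-Variance Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When simulation is used to decide whether a system meets a stochastic constraint, the output variance $\sigma^2$ is unknown. Standard indifference-zone (IZ) procedures, including recent ones that relax the tolerance level $\epsilon$, freeze a first-stage variance estimate and pay a multiplicative penalty for it. We show that no such penalty is needed, whatever the stopping rule. Given any known-variance feasibility check with error probability at most $\beta$, we construct a procedure with exactly the same guarantee that does not know the variance. Its expected sample size is larger by at most $C\log^{10}\{(e+\sigma/\epsilon)/\beta\}$. The constant $C$ is universal, and the bound holds for all means and variances simultaneously. We also prove that an excess of order $\log(\sigma/\epsilon)$ can be unavoidable. As an application, we obtain a procedure that, up to the same additive term, improves on the standard IZ procedure at every mean and has the IZ-free rate far from the threshold.

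*Subject classification:* Simulation, Ranking and Selection, Fully Sequential Procedure, Feasibility Check, Unknown Variance

## 1. Introduction

Ranking and selection (R&S) procedures use simulation to make decisions about finitely many systems with a guaranteed probability of being correct. A basic task in constrained R&S is to decide whether an expected performance measure $y$ lies below a threshold $q$. Andradóttir and Kim (2010) and Batur and Kim (2010) give fully sequential indifference-zone (IZ) procedures, which must be correct whenever $|y-q|$ is at least a tolerance level $\epsilon$. These procedures are wasteful when $y$ is far from $q$. IZ-free procedures (Fan et al. 2016) have the opposite weakness.

Zhou et al. (2025) combine several relaxed tolerance levels in their procedures $\mathcal{IZR}$ and $\mathcal{IZE}$ and obtain large savings far from the threshold. There is a price near it. In their single-system experiment with $|y-q|=\epsilon$, procedure $\mathcal F_B$ of Batur and Kim takes 4130 observations on average, while the relaxed procedures take between 4545 and 5140. This raises a general question: which expected sample sizes, viewed as functions of $y$, can a valid procedure have?

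With a known variance, this is a classical question about stopping a Brownian motion (Wald and Wolfowitz 1948, Kiefer and Weiss 1957). With an unknown variance, much less is known. Procedures $\mathcal F_B$, $\mathcal{IZR}$, and $\mathcal{IZE}$ follow Stein (1945) and Hall (1962) in estimating the variance only once. This preserves exact validity, but it inflates the sample size by a factor that persists as $\sigma/\epsilon$ grows. Kim and Nelson (2006) update the estimate and prove asymptotic validity.

Confidence sequences allow updating with an exact guarantee, but they supply particular boundaries rather than arbitrary ones (Lai 1976, Wang and Ramdas 2025, Ramdas and Martinez-Taboada 2026). Jourdan et al. (2023) obtain first-order optimality for selection with unknown variances as the error probability tends to zero. The result closest in spirit to ours is due to Simons (1968), who shows that an unknown variance costs a bounded number of observations for a fixed-width confidence interval.

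In this paper, we show that *every* known-variance check can be matched without knowing the variance, with exact validity and a polylogarithmic additive cost (Theorems 1 and 2). The bound is uniform over checks, means, variances, and error probabilities. We also show that this cost cannot be made bounded (Theorem 3).

Relaxed tolerance levels create the hard case. They allow stopping after a few observations, when the variance estimate is poor. A small change in the probability of such a stop is expensive to offset near the threshold, where about $\sigma^2/\epsilon^2$ observations are needed. We therefore do not insert a variance estimate into the boundary. Instead, we build an artificial random walk whose step sizes are drawn by the procedure and whose signs come from the data. The walk is exactly Gaussian when $y=q$, and its law is essentially correct to first order in $y-q$. The remaining error is a quadratic-variation term. Our main technical step, Lemma 3, shows that a rule depending only on the current state can barely detect it.

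Several ingredients are classical: sample sizes proportional to a variance estimate (Stein 1945), two-point exits (Skorokhod 1965), the walk on spheres (Muller 1956), and the reduction to Markov rules (Bahadur 1954). The proof of Lemma 3 is in the spirit of influence estimates for Boolean functions (Benjamini et al. 1999).

Section 2 sets up the problem. Section 3 presents and analyzes the procedure, and Section 4 proves the lower bound. Section 5 compares the procedure with existing ones, and Section 6 concludes.

## 2. Background

There are $k$ systems and $s$ constraints. System $i$ has means $y_{i\ell}$, and constraint $\ell$ has threshold $q_\ell$ and tolerance level $\epsilon_\ell$. A correct decision (CD) declares system $i$ feasible if $y_{i\ell}\le q_\ell-\epsilon_\ell$ for all $\ell$, and infeasible if $y_{i\ell}\ge q_\ell+\epsilon_\ell$ for some $\ell$. Otherwise either decision is correct.

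Like the procedures above, we check each pair $(i,\ell)$ separately. Until Section 5 we consider one pair, shifted and rescaled so that $q=0$ and $\epsilon=1$. Thus $\sigma$ denotes the standard deviation in units of the tolerance level.

**Assumption 1.** The observations $Y_1,Y_2,\ldots$ are independent $N(\mu,\sigma^2)$ variables, with $\mu\in\mathbb R$ and $\sigma>0$ unknown.

Procedures may randomize, and $N$ denotes the number of observations taken. For $0<\beta<1/2$, a procedure is *$\beta$-valid* if its probability of an incorrect decision is at most $\beta$ for all $|\mu|\ge1$ and all $\sigma>0$.

A *Brownian check* observes $X(t)=\mu t+B(t)$, where $B$ is a standard Brownian motion, and decides at a possibly randomized stopping time $\tau$. It is $\beta$-valid if it errs with probability at most $\beta$ for all $|\mu|\ge1$. With known variance, one observation corresponds to time $1/\sigma^2$, so the check costs $\sigma^2\mathbf E_\mu\tau$ observations. Conversely, any procedure that is valid at a known $\sigma$ is a Brownian check with $\tau=N/\sigma^2$.

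We use four standard facts.

* **(F1)** A Brownian motion with drift $\mu$ and variance parameter $1/\kappa$, started at 0, leaves $(-a,a)$ at $a$ with probability $\{1+\tanh(\mu\kappa a)\}/2$. Its mean exit time is $a\tanh(\mu\kappa a)/\mu\le\kappa a^2$.
* **(F2)** For $\lambda,x>0$, $\mathbf P\{B(t)\ge\lambda t/2+x/\lambda\text{ for some }t\}=e^{-x}$.
* **(F3)** For $0<x<1$, $\mathbf P\{|\chi^2_\nu/\nu-1|\ge x\}\le2e^{-\nu x^2/8}$. For independent standard normal $g_j$ and any $x>0$, Bernstein's inequality gives $\sum c_j(g_j^2-1)=O(\|c\|_2\sqrt x+\|c\|_\infty x)$ except with probability $2e^{-x}$.
* **(F4)** If two models $\mathbf P,\mathbf P'$ have Kullback–Leibler divergence $K$ per observation and the event $E$ is determined at termination, then $K\,\mathbf EN\ge\mathbf P(E)\log\{1/\mathbf P'(E)\}-\log2$ (Kaufmann et al. 2016, Lemma 1).

## 3. Variance-Free Emulation Procedure

Fix a $\beta$-valid Brownian check with stopping time $\tau$. Section 3.1 describes our procedure $\mathcal{VE}$, and Section 3.2 shows that it emulates the check accurately. Sections 3.3 and 3.4 prove its validity and bound its sample size.

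### 3.1 Procedure $\mathcal{VE}$

The procedure selects an integer $L$ and a time step $\Delta$ satisfying
$$L\ge L_0,\qquad e^{-L}\le\beta,\qquad e^{-L}\le\Delta\le L^{-5}.\tag{1}$$
Throughout Section 3, constants in $O(\cdot)$ are universal, and $L_0$ is a universal constant large enough for all the inequalities below. Put
$$\gamma=1024,\qquad m=576L,\qquad b=(\Delta L^4)^{-1/2},\qquad\theta=\mu\sqrt\Delta .$$
Let $n(\mu)$ be the smallest power of two that is at least $64L/(\Delta\max\{1,\mu^2\})$, and let $\bar n=n(0)$. For $|\mu|\le b$,
$$\theta^2\le L^{-4},\qquad\theta^2n(\mu)\le128L,\qquad64L^5\le n(\mu)\le\bar n\le e^{2L}.\tag{2}$$

The first lemma allows us to take fractional numbers of observations.

**Lemma 1.** *Without knowing $\mu$ or $\sigma$, one can answer adaptively chosen requests of two kinds:*

1. *the value $W(u)$ of a Brownian motion with drift $\mu$ and variance parameter $\sigma^2$, at a time $u$ beyond all earlier requests;*
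2. *a new $N(0,\sigma^2)$ variate independent of $W$ and of the earlier variates.*

*If $Q$ requests are made and the last requested time is $u$, at most $\max\{u+2,2Q\}$ observations are used.*

*Proof.* Set $W(2j)=Y_1+\cdots+Y_{2j}$ and $D_j=(Y_{2j}-Y_{2j-1})/\sqrt2$. The $D_j$ are independent $N(0,\sigma^2)$ variables, independent of all the $W(2j)$. The $j$th request uses $D_j$, which is returned directly for a request of the second kind.

For the first kind, let $u^-<u\le u^+$ be the nearest times at which $W$ is already defined. Return the linear interpolant plus $\{(u-u^-)(u^+-u)/(u^+-u^-)\}^{1/2}D_j$. This has the required Brownian bridge distribution. ∎

A *Markov rule* for a walk $X_1,X_2,\ldots$ consists of functions $h_j,d_j:\mathbb R\to[0,1]$. At step $j$ it stops with probability $h_j(X_j)$, and it then declares feasibility with probability $d_j(X_j)$. We write $J$ for its stopping step.

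The next lemma turns the given check into a Markov rule with a small margin of safety. Here $C_0\ge1$ is the universal constant of Lemma 4, whose proof does not use Lemma 2.

**Lemma 2.** *There is a Markov rule with $J\le\bar n$ that has the following properties when applied to $X_j=X(j\Delta)$ with $|\mu|\le b$.*

*(a) $\Delta\,\mathbf E_\mu J\le\mathbf E_\mu\tau+O(\Delta L^5)$.*

*(b) $\mathbf P_\mu\{J>n(\mu)\}\le e^{-8L}$.*

*(c) If $|\mu|\ge1$, its error probability is at most $\beta(1-2C_0\theta^2L^3)+O(e^{-6L})$.*

*Proof.* Let $J_c$ be the first $j$ such that $|X_j|\ge4\sqrt{Lj\Delta}$ or $j=\bar n$. Draw an independent uniform variable $\omega$ on $(0,1)$ and set
$$r=\min\{\bar n,\lceil256C_0L^4/\omega\rceil\},\qquad J=\min\{J_c,\max(r,\lceil\tau/\Delta\rceil)\}.$$
If $J=J_c$, decide by the sign of $X_J$. Otherwise report the decision of the given check, which has already stopped.

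Part (a) follows from $\mathbf Er=O(L^4\log\bar n)=O(L^5)$. Part (b) is trivial for $|\mu|\le1$. For $|\mu|>1$ we have $|\mu|\sqrt{n(\mu)\Delta}\ge8\sqrt L$, so $\mathbf P_\mu\{J_c>n(\mu)\}\le e^{-8L}$.

For (c), the sign at $J_c$ is wrong with probability at most $\bar ne^{-8L}+e^{-32L}$. An error with $J<J_c$ requires both an error of the given check and $r<J_c$. The latter implies $r<n(\mu)$ or $J_c>n(\mu)$. By (2),
$$\mathbf P\{r\ge n(\mu)\}\ge256C_0L^4/n(\mu)\ge2C_0\theta^2L^3,$$
and (c) follows because $r$ is independent of the check.

To make the rule Markov, define
$$h_j(x)=\mathbf P_0\{J=j\mid J\ge j,X_j=x\},\qquad d_j(x)=\mathbf P_0\{\text{feasible}\mid J=j,X_j=x\}.$$
Because increments are independent of the past, induction on $j$ shows that this rule preserves the joint law of $J$, $X_J$, and the decision when $\mu=0$. For any other $\mu$, both laws are multiplied by $\exp(\mu X_J-\mu^2J\Delta/2)$, so they still agree. ∎

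---

**Algorithm 1: Procedure $\mathcal{VE}$**

**[Setup:]** Take five observations, compute their sample variance $S^2$, and discard them. Set
$$L=\max\{L_0,\lceil\log(1/\beta)\rceil,\lceil\log S^2\rceil\},\qquad\Delta=\min\{L^{-5},L^5/S^2\}.$$
These values satisfy (1). Obtain $h_j$ and $d_j$ from Lemma 2. Access all later observations through Lemma 1.

**[Initialization:]** Request $m$ variates and let $V_0$ be their mean square. Request $W(u)$ at $u=V_0\gamma L/b^2$. If $|W(u)/u|>b/2$, decide by the sign of $W(u)$ and stop. Otherwise set $X_0=0$ and $j=1$.

**[Feasibility Check:]** Request one more variate and let $V_j$ be the mean square of all $m+j$ variates. Draw an independent $G_j\sim N(0,1)$ and put $a=\sqrt\Delta\,|G_j|$. With $u$ the last requested time, write
$$Z(v)=\{W(u+V_jv)-W(u)\}/V_j .$$

> **[Subroutine:]** Set $v=0$. While $d=a-|Z(v)|$ exceeds $e^{-14L}a$, increase $v$ by $d^2/(\gamma L)$ and request $Z(v)$. Make at most $\gamma^2L^2$ such requests. Return the sign of $Z(v)$.

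Set $X_j=X_{j-1}\pm a$ according to the returned sign.

**[Stopping Condition:]** With probability $h_j(X_j)$, stop, and declare feasibility with probability $d_j(X_j)$. Otherwise increase $j$ by one and go to **[Feasibility Check]**.

---

Write $\kappa_j=V_j/\sigma^2$ and $\kappa=(\kappa_0,\kappa_1,\ldots)$. Given $L$ and $\Delta$, the variable $\kappa_j$ is distributed as $\chi^2_{m+j}/(m+j)$. Given $\kappa$ as well, the process $Z$ in step $j$ has drift $\mu$ and variance parameter $1/\kappa_j$. Hence the conditional law of the walk and of the decision does not involve $\sigma$.

We treat $L$ and $\Delta$ as fixed until the last part of the proof of Theorem 2.

### 3.2 Accuracy of the Emulation

The sum in the next lemma has standard deviation $\sqrt{2n}$. Nevertheless, its covariance with the outcome of any Markov rule is only $O(L^3)$. No regularity of the rule is assumed.

**Lemma 3.** *Let $|\mu|\le b$, $n=n(\mu)$, and $X_j=\sqrt\Delta\sum_{i\le j}(\theta+g_i)$, where the $g_i$ are independent standard normal. For any Markov rule and any $[0,1]$-valued function $F$ of $(J\wedge(n+1),X_{J\wedge n})$,*
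$$\Big|\mathbf E\Big[F\sum_{j\le n}(g_j^2-1)\Big]\Big|\le O(L^3)\,\mathbf EF+O(e^{-6L}).$$

*Proof.* Take independent uniform variables $\omega_j$, and call $j$ *marked* if $\omega_j\le h_j(X_j)$. Then $J$ is the first marked index.

For each dyadic block $I=(a,c]\subseteq(0,n]$ of length at least two, let $\zeta_I$ be the sum of the $g_j$ over its first half minus the sum over its second half, divided by $\sqrt{c-a}$. Let $\zeta_0=n^{-1/2}\sum_{j\le n}g_j$. These Haar coefficients are independent standard normal variables, and
$$\sum_{j\le n}(g_j^2-1)=H_0+\sum_IH_I,\qquad H_0=\zeta_0^2-1,\quad H_I=\zeta_I^2-1.$$
Each such $H$ satisfies $\mathbf E[|H|;|H|>20L]\le e^{-9L}$. In particular, $|\mathbf E[FH_0]|\le20L\,\mathbf EF+e^{-9L}$.

Fix $I=(a,c]$. Let $\mathcal G_I$ be generated by the pairs $(X_j,\omega_j)$ with $j\le a$ or $j\ge c$. Then $H_I$ is independent of $\mathcal G_I$. Let $M_I$ be the event that some index strictly between $a$ and $c$ is marked. Its conditional probability $\pi_I=\mathbf P(M_I\mid\mathcal G_I)$ depends only on $(X_a,X_c)$. We split $\mathbf E[FH_I]$ into three parts.

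* The variable $F\,\mathbb I(J\le a)$ is $\mathcal G_I$-measurable, so this part is zero.
* The part with $a<J<c$ is at most $20L\,\mathbf E[F;a<J<c]+e^{-9L}$ in absolute value.
* We have $F\,\mathbb I(J\ge c)=F_I\,\mathbb I(M_I^c)$, where $F_I$ is the value of $F\,\mathbb I(J>a)$ when marks strictly between $a$ and $c$ are ignored. The variable $F_I$ is $\mathcal G_I$-measurable.

To bound the third part, use $\mathbf E[H_I\mathbb I(M_I^c)\mid\mathcal G_I]=-\mathbf E[H_I\mathbb I(M_I)\mid\mathcal G_I]$. The common absolute value is at most
$$20L\min\{\pi_I,1-\pi_I\}+e^{-9L}\le40L\pi_I(1-\pi_I)+e^{-9L}.$$
Since $\mathbf E[F_I\pi_I(1-\pi_I)]=\mathbf E[F\pi_I;J\ge c]$, we obtain
$$|\mathbf E[FH_I]|\le20L\,\mathbf E[F;a<J<c]+40L\,\mathbf E[F\pi_I;J\ge c]+2e^{-9L}.\tag{3}$$

Now sum (3) over the blocks of one length. The first terms total at most $20L\,\mathbf EF$. The second terms total $40L\,\mathbf E[F\Pi]$, where $\Pi=\sum_{I=(a,c]}\pi_I\mathbb I(J\ge c)\le n$.

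Given the walk at the endpoints of these blocks, the events $M_I$ are independent with probabilities $\pi_I$. If $\Pi>10L$, then no $M_I$ occurs in the shortest initial run of blocks whose $\pi_I$ sum to more than $10L$. This has probability at most $e^{-10L}$, so $\mathbf E[F\Pi]\le10L\,\mathbf EF+ne^{-10L}$.

Each block length therefore contributes $O(L^2)\mathbf EF+O(e^{-7L})$, and there are $O(L)$ lengths. ∎

We next compare two laws for $\kappa$ and the steps $\xi_j=(X_j-X_{j-1})/\sqrt\Delta$. Under both, $\kappa$ has its actual distribution.

* Under the target law $\mathbf P$, the $\xi_j$ are independent $N(\theta,1)$ variables, independent of $\kappa$.
* Under $\widetilde{\mathbf P}$, they are independent given $\kappa$, with densities $\phi(x)\{1+\tanh(\theta\kappa_jx)\}$, where $\phi$ is the standard normal density.

By (F1), $\widetilde{\mathbf P}$ is the law that would result if the subroutine returned the exact side at which $Z$ leaves $(-a,a)$.

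Define
$$\mathcal K=\big\{|\kappa_j-1|\le12\sqrt{L/(m+j)}\ \text{ for }0\le j\le\bar n\big\}.$$
By (F3), $\mathbf P(\mathcal K^c)=O(e^{-16L})$. On $\mathcal K$ we have, for every $n\le\bar n$,
$$\tfrac12\le\kappa_n\le\tfrac32,\qquad\sum_{j=1}^n(\kappa_j-1)^2=O(L^2),\qquad\sum_{j=1}^n|\kappa_j-1|=O(\sqrt{nL}).\tag{4}$$

**Lemma 4.** *There is a universal $C_0\ge1$ such that, for any Markov rule and for $\mu$, $n$, and $F$ as in Lemma 3,*
$$\widetilde{\mathbf E}F\le(1+C_0\theta^2L^3)\,\mathbf EF+O(e^{-5L}),\tag{5}$$
$$\widetilde{\mathbf E}\sum_{j=1}^{J\wedge n}\kappa_j^2\le\mathbf E[J\wedge n]+O(L^4).\tag{6}$$

*Proof.* Sums run over $1\le j\le n$ unless indicated. Since $1+\tanh x=e^x/\cosh x$, the likelihood ratio of $\widetilde{\mathbf P}$ to $\mathbf P$ after $n$ steps is $e^\Xi$, where
$$\Xi=\sum\big\{\theta(\kappa_j-1)\xi_j-\log\cosh(\theta\kappa_j\xi_j)+\theta^2/2\big\}.$$
Write $g_j=\xi_j-\theta$ and
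$$A_1=\theta\sum(\kappa_j-1)g_j,\qquad A_2=-\frac{\theta^2}2\sum(g_j^2-1).$$
Using $\log\cosh x=x^2/2+O(x^4)$ and collecting terms gives
$$\begin{aligned}\Xi=A_1+A_2&-\frac{\theta^2}2\sum(\kappa_j^2-1)(g_j^2-1)-\frac{\theta^2}2\sum(\kappa_j-1)^2\\&-\theta^3\sum\kappa_j^2g_j-\frac{\theta^4}2\sum\kappa_j^2+O\Big(\theta^4\sum\kappa_j^4\xi_j^4\Big).\end{aligned}\tag{7}$$

Let $\mathcal E$ be the subset of $\mathcal K$ on which
$$\max|g_j|=O(\sqrt L),\qquad\Big|\sum(g_j^2-1)\Big|+\Big|\sum\kappa_j^2g_j\Big|=O(\sqrt{nL}),$$
$$\Big|\sum(\kappa_j-1)g_j\Big|+\Big|\sum(\kappa_j^2-1)(g_j^2-1)\Big|=O(L^{3/2}).$$
By (4), (F3), and normal tail bounds, the constants can be chosen so that $\mathbf P(\mathcal E^c\mid\kappa)\le e^{-340L}$ on $\mathcal K$. Because $\cosh\ge1$, we also have on $\mathcal K$ that
$$\mathbf E[e^{2\Xi}\mid\kappa]\le\exp\Big\{\theta^2\sum(2\kappa_j^2-2\kappa_j+1)\Big\}\le e^{320L}.$$
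The Cauchy–Schwarz inequality now gives $\widetilde{\mathbf P}(\mathcal E^c)=O(e^{-10L})$, while $\mathbf P(\mathcal E^c)=O(e^{-16L})$.

On $\mathcal E$, relations (2), (4), and (7) give
$$|A_1|+|A_2|=O(|\theta|L^{3/2})=O(1),\qquad\Xi=A_1+A_2+O(\theta^2L^3).$$
Hence $e^\Xi=1+A_1+A_2+O(\theta^2L^3)$ on $\mathcal E$. Both $A_1$ and $A_2$ have bounded second moments under $\mathbf P$, so
$$\widetilde{\mathbf E}F=\{1+O(\theta^2L^3)\}\mathbf EF+\mathbf E[FA_1]+\mathbf E[FA_2]+O(e^{-8L}).$$
Under $\mathbf P$, the sequence $\kappa$ is independent of the walk and of $F$, and $\mathbf E\kappa_j=1$. Thus $\mathbf E[FA_1]=0$. Lemma 3 bounds $\mathbf E[FA_2]$, which proves (5).

For (6), write $\kappa_j^2=1+2(\kappa_j-1)+(\kappa_j-1)^2$. Applying (5) to $F=(J\wedge n)/n$ and using (2) gives $\widetilde{\mathbf E}[J\wedge n]\le\mathbf E[J\wedge n]+O(L^4)$. The squares contribute at most $\sum2/(m+j)=O(L)$.

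It remains to bound the mean of $T=\sum_{j=1}^{J\wedge n}(\kappa_j-1)$. By independence, $\mathbf ET=0$. On $\mathcal E$,
$$|T(e^\Xi-1)|=O(\sqrt{nL}\,|\theta|L^{3/2})=O(L^{5/2}).$$
Under either law, $T$ has second moment at most $n^2$, so $\mathcal E^c$ contributes $O(1)$ by the Cauchy–Schwarz inequality. Therefore $\widetilde{\mathbf E}T=O(L^{5/2})$. ∎

**Lemma 5.** *Suppose that $1/2\le\kappa_j\le3/2$ and $|\mu|a\le6L^{-3/2}$. Given $\kappa$ and $a$, the subroutine returns $+$ with probability $\{1+\tanh(\mu\kappa_ja)\}/2+O(e^{-14L})$, and its final $v$ has mean at most $a^2\{\kappa_j+O(e^{-13L})\}$.*

*Consequently, if $|\mu|\le b$ and all $\bar n$ steps are generated, the law of $(\kappa,\xi_1,\ldots,\xi_{\bar n})$ is within $O(e^{-12L})$ of $\widetilde{\mathbf P}$ in total variation.*

*Proof.* Call a request *bad* if $Z$ moves by $d/2$ or more at some time in the corresponding interval. The drift over that interval is at most $d/4$. By the reflection principle, each request is bad with conditional probability at most $2e^{-\kappa_j\gamma L/32}\le2e^{-16L}$.

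Let $xd$ be the increment of $Z$ toward the nearer endpoint of $(-a,a)$. The new distance satisfies $d'\le d(1-x)$. Moreover,
$$|\mathbf Ex|\le|\mu|a/(\gamma L),\qquad\mathbf Ex^2\ge2/(3\gamma L).$$
Since $\sqrt{1-x}\le1-x/2-x^2/16$ for $|x|\le1/2$,
$$\mathbf E\big[\sqrt{d'/d};\text{ not bad}\big]\le1+\frac{|\mu|a}{2\gamma L}-\frac1{24\gamma L}+O(e^{-8L})\le1-\frac1{30\gamma L}.$$
Iterate this bound and apply Markov's inequality. The probability that $\gamma^2L^2$ requests are made, none is bad, and $d$ still exceeds $e^{-14L}a$ is at most $e^{7L-\gamma L/30}\le e^{-14L}$.

Except with probability $O(e^{-14L})$, the subroutine therefore ends within $e^{-14L}a$ of an endpoint, before $Z$ has left $(-a,a)$. From there, $Z$ exits at the opposite endpoint with probability $O(e^{-14L})$, because its scale density $e^{-2\mu\kappa_jz}$ varies by a bounded factor on the interval. Fact (F1) gives the first claim.

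The final $v$ is at most the exit time unless some request is bad, and it never exceeds $\gamma La^2$. This gives the second claim.

Finally, the hypotheses hold at every step on $\mathcal K\cap\{\max_{j\le\bar n}|G_j|\le6\sqrt L\}$, whose complement has probability $O(e^{-16L})$. The steps use disjoint increments of $W$, so their errors in total variation add to $O(\bar ne^{-14L})=O(e^{-12L})$. ∎

### 3.3 Statistical Guarantee of $\mathcal{VE}$

**Theorem 1.** *Under Assumption 1, $\mathcal{VE}$ is $\beta$-valid.*

*Proof.* Condition on $S^2$, which is independent of all later observations. In **[Initialization]**, given $\kappa_0$, the variable $W(u)/u$ is normal with mean $\mu$ and variance $b^2/(\kappa_0\gamma L)$. By (F3), it differs from $\mu$ by $b/2$ or more with probability $O(e^{-18L})$.

Outside that event, this stage never makes an incorrect decision, and it makes the correct one if $|\mu|>b$. This settles the case $|\mu|>b$, since $\beta\ge e^{-L}$.

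Now let $1\le|\mu|\le b$, and put $x=C_0\theta^2L^3$, so that $e^{-L}\le x\le1/2$. On $\{J\le n(\mu)\}$, let $F$ be the probability of an incorrect decision given $(J,X_J)$. Otherwise let $F=1$. By Lemma 2, inequality (5), and Lemma 5, the error probability is at most
$$\beta(1-2x)(1+x)+O(e^{-5L})\le\beta-\beta x+O(e^{-5L}).$$
This is at most $\beta$ because $\beta x\ge e^{-2L}$. ∎

### 3.4 Expected Sample Size of $\mathcal{VE}$

Let $\Lambda=\log\{(e+\sigma)/\beta\}$.

**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 1, for every $\beta$-valid Brownian check, $\mathcal{VE}$ satisfies*
$$\mathbf E_{\mu,\sigma}N\le\sigma^2\,\mathbf E_\mu\tau+C\Lambda^{10}\qquad\text{for all }\mu\in\mathbb R\text{ and }\sigma>0.$$

*Proof.* Let $u_*$ be the last requested time and $Q$ the number of requests. Lemma 1 gives
$$N\le7+u_*+(2Q-u_*)^+.\tag{8}$$

*The time used.* The initialization uses mean time $\gamma\sigma^2\Delta L^5$. Step $j$ uses a time $U_j\le\gamma L\sigma^2\Delta\kappa_jG_j^2$.

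Both $\sum_{j\le\bar n}U_j$ and $\sigma^2\Delta\sum_{j\le\bar n}\kappa_j^2$ thus have root mean square $O(\sigma^2\Delta L\bar n)$. By the Cauchy–Schwarz inequality, an event of probability $O(e^{-5L})$ contributes only $O(\sigma^2\Delta)$ to their means. If $|\mu|>b$, the walk is started only on such an event.

Suppose that $|\mu|\le b$. Given $\kappa$, the event $\{J\ge j\}$ is independent of step $j$. Lemma 5 therefore gives
$$\mathbf E\sum_{j=1}^JU_j\le\sigma^2\Delta\Big\{\mathbf E\sum_{j=1}^J\kappa_j^2+O(1)\Big\},$$
where the expectations refer to the actual walk.

By Lemma 5 we may replace the law on the right by $\widetilde{\mathbf P}$. By Lemma 2(b) and (5) we may then replace $J$ by $J\wedge n(\mu)$. Each replacement costs $O(\sigma^2\Delta)$. Inequality (6) and Lemma 2(a) now show that, for every $\mu$,
$$\mathbf Eu_*\le\sigma^2\mathbf E_\mu\tau+O(\sigma^2\Delta L^5).\tag{9}$$

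*The number of requests.* We always have
$$Q\le m+1+(\gamma^2L^2+1)J=O(L^3/\Delta).$$
Suppose that $\sigma^2\Delta\ge L^4$. On $\mathcal K$, the first subroutine request in step $j$ already gives $U_j\ge L^3G_j^2/(2\gamma)$. Also, $2(\gamma^2L^2+1)\le L^3/(4\gamma)$. Hence, on $\mathcal K$,
$$(2Q-u_*)^+\le2(m+1)+\frac{L^3}{2\gamma}\sup_{j\ge0}\sum_{i=1}^j\Big(\frac12-G_i^2\Big).$$
The supremum has finite mean, since the increments are bounded above and have negative mean. The event $\mathcal K^c$ contributes $O(1)$. Combining these bounds with (8) and (9) yields
$$\mathbf E[N\mid S^2]\le\sigma^2\mathbf E_\mu\tau+O(\sigma^2\Delta L^5+L^3)+O(L^3/\Delta)\,\mathbb I(\sigma^2\Delta<L^4).\tag{10}$$

*Averaging over $S^2$.* The ratio $R=S^2/\sigma^2$ has density $4re^{-2r}$, and $L=O(\Lambda+\log^+R)$. Since $\sigma^2\Delta L^5\le L^{10}/R$, the second term in (10) has mean $O(\Lambda^{10})$.

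If $\Delta=L^{-5}$, the last term is $O(L^8)$. Otherwise $\sigma^2\Delta<L^4$ implies $R>L\ge\log S^2\ge\log\sigma^2$, so that $L^3/\Delta\le S^2\le Re^R$. Since $\mathbf E[Re^R]=8$, the proof is complete. ∎

## 4. Lower Bound on the Additional Observations

The bounded cost found by Simons (1968) for confidence intervals has no uniform analogue here.

**Theorem 3.** *Fix $0<\beta<1/2$. For every sufficiently large $\sigma_0$, there is a $\beta$-valid Brownian check such that every $\beta$-valid procedure has*
$$\mathbf E_{\mu,\sigma}N>\sigma^2\mathbf E_\mu\tau+\log\sigma_0$$
*at one or more of the points $(\mu,\sigma)=(\sigma_0,\sigma_0)$, $(1,\sqrt2\sigma_0)$, and $(-1,\sqrt2\sigma_0)$.*

*Proof.* Constants in this proof may depend on $\beta$. Let
$$\psi(x)=(1-2x)\log\frac{1-x}x,\qquad\beta'=\beta-\sigma_0^{-2}.$$
The check stops as soon as
$$|X(t)|\ge\tfrac12\log\frac{1-\beta'}{\beta'}\qquad\text{or}\qquad|X(t)|\ge\frac{\sigma_0t}2+\frac{2\log\sigma_0}{\sigma_0},$$
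and it decides by the sign of $X$. By (F1) and (F2), it is $\beta$-valid. Fact (F1) and Wald's identity give
$$\mathbf E_{\pm1}\tau\le\psi(\beta')/2,\qquad\sigma_0^2\,\mathbf E_{\sigma_0}\tau\le4\log\sigma_0.$$

Suppose that a $\beta$-valid procedure violates the conclusion. Then $\mathbf E_{\sigma_0,\sigma_0}N\le5\log\sigma_0$, so the event $E=\{N\le50\log\sigma_0\}$ has probability at least $0.9$ at that point. The divergence of $N(\sigma_0,\sigma_0^2)$ relative to $N(1,2\sigma_0^2)$ is at most $(\log2)/2$. Hence (F4) gives
$$\mathbf P_{1,\sqrt2\sigma_0}(E)\ge\sigma_0^{-1.93}/3.\tag{11}$$

Now let the variance be $2\sigma_0^2$, and let $\mu$ equal $1$ or $-1$ with equal probability. The log-likelihood ratio at termination is $\lambda=\sum_{j\le N}Y_j/\sigma_0^2$. The smaller posterior probability is $p=1/(1+e^{|\lambda|})$. Validity implies $\mathbf Ep\le\beta$, and Wald's identity gives
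$$\mathbf EN/\sigma_0^2=\mathbf E[\mu\lambda]=\mathbf E[\lambda\tanh(\lambda/2)]=\mathbf E\psi(p).$$

The function $\psi$ is strictly convex and decreasing on $(0,1/2]$. With $\beta''=(\beta+1/2)/2$, there is therefore a $c>0$ such that
$$\psi(p)\ge\psi(\beta)+\psi'(\beta)(p-\beta)+c\,\mathbb I(p\ge\beta'').$$
On $E$, we have $p\ge\beta''$ unless one of the first $50\log\sigma_0$ partial sums has absolute value at least a constant multiple of $\sigma_0^2$. This exception has probability $o(\sigma_0^{-2})$.

Taking expectations and using (11), we obtain, for some $c'>0$,
$$\mathbf EN\ge\sigma_0^2\psi(\beta)+c'\sigma_0^{0.07}.$$
Our supposition gives $\mathbf EN\le\sigma_0^2\psi(\beta')+\log\sigma_0=\sigma_0^2\psi(\beta)+O(\log\sigma_0)$, a contradiction for large $\sigma_0$. ∎

## 5. Comparison with Existing Procedures

**Optimal procedures.** A known-variance procedure is a Brownian check, so Theorems 1 and 2 have the following consequence.

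**Corollary 1.** *Take any procedure that is $\beta$-valid when the standard deviation is known to be $\sigma$. There is a procedure, $\beta$-valid for all variances, whose expected sample size at $\sigma$ is larger by at most $C\Lambda^{10}$ at every mean.*

The optimal values with known and unknown variance therefore differ by at most $C\Lambda^{10}$. This applies to the slippage configuration $|\mu|=1$, to the worst case over $\mu$, and to every weighted average over $\mu$.

**Multiple systems and constraints.** Run one copy of $\mathcal{VE}$ for each pair $(i,\ell)$ with $\beta=\alpha/(ks)$, and declare a system feasible if all its copies do so. If each stream satisfies Assumption 1, then Theorem 1 and the Bonferroni inequality give $\mathbf P(\mathrm{CD})\ge1-\alpha$, however the streams depend on one another. The additional cost per pair is polylogarithmic in $ks$. In contrast, with a first-stage size $n_0$, the boundaries of $\mathcal F_B$ and $\mathcal{IZR}$ grow like $(ks)^{2/(n_0-1)}$.

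**Relaxation without a multiplicative price.** For one pair, $\mathcal F_B$ with its recommended boundary stops at the first $r\ge n_0$ such that
$$\Big|\sum_{j\le r}Y_j\Big|+\frac r2\ge\eta(n_0-1)S_0^2.$$
Here $S_0^2$ is the first-stage sample variance, and $\eta$ solves $\frac12(1+2\eta)^{-(n_0-1)/2}=\beta$. Let $N_B$ denote the resulting sample size.

**Corollary 2.** *For every $n_0\ge2$ and $0<\beta<1/2$, there are constants $c_1>0$ and $C_1$, and a $\beta$-valid procedure, such that for all $\mu$ and $\sigma$,*
$$\mathbf E_{\mu,\sigma}N\le\min\Big\{(1-c_1)\,\mathbf E_{\mu,\sigma}N_B,\ \ C_1\frac{\sigma^2\log\log(e^e+|\mu|)}{1+\mu^2}\Big\}+C\Lambda^{10}.$$

*Proof.* Let $\tau_a=\inf\{t:|X(t)|+t/2\ge a\}$, $f(a)=\mathbf E_\mu\tau_a$, and $w=|\mu|+1/2$. Optional stopping gives $wf(a)\le a\le wf(a)+\sqrt{f(a)}$. Hence
$$(a-\sqrt{2a})/w\le f(a)\le a/w.\tag{12}$$
For $|\mu|\ge1$, deciding by the sign at $\tau_a$ errs with probability at most $e^{-a}/2$ (Fabian 1974).

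Let $a=\eta(n_0-1)S_0^2/\sigma^2\sim\eta\chi^2_{n_0-1}$, so that $\mathbf Ee^{-a}/2=\beta$. The partial sums from stage $n_0$ onward are independent of $a$, and discrete monitoring can only delay stopping. Thus $\mathbf EN_B\ge\sigma^2\mathbf Ef(a)$.

We now improve the Brownian check that draws $a$ from this distribution and stops at $\tau_a$. Choose $A\ge16$ so large that $\pi=\mathbf P\{a\ge2A\}\le\mathbf P\{a\le1\}$. Replace $a$ by $A$ on $\{a\ge2A\}$, and by 2 on a subset of $\{a\le1\}$ of probability $\pi$.

The error bound decreases by at least $\pi(e^{-1}-e^{-2}-e^{-A})/2\ge\pi/10$. By (12), the mean time decreases by at least
$$\pi(A-2\sqrt A-2)/w\ge6\pi/w\ge c_1\mathbf Ef(a),\qquad c_1=6\pi/\mathbf Ea.$$

We spend the saved error probability on relaxed tolerance levels. For $j\ge0$, put $\delta_j=\pi/\{10(j+1)(j+2)\}$. Stop also, and decide by the sign, when
$$|X(t)|\ge2^{j-1}t+2^{-j}\log(1/\delta_j)\quad\text{for some }j.$$
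By (F2), the resulting check is $\beta$-valid, and it stops no later than before.

If $2^j\le|\mu|<2^{j+1}$, Wald's identity bounds its mean time by $2\cdot4^{-j}\log(1/\delta_j)$. If $|\mu|<1$, its mean time is at most $2\mathbf Ea$. Applying Theorems 1 and 2 to this check completes the proof. ∎

## 6. Conclusions

For normal outputs, the expected sample sizes attainable by valid feasibility checks are the same with known and unknown variance, up to a polylogarithmic number of observations and uniformly in the mean. The choice among IZ, IZ-free, and relaxed boundaries can therefore be studied in the Brownian model, and any such choice can be carried over with exact validity.

Our results concern what is attainable. We have not optimized the constants in $\mathcal{VE}$, and they are too large for routine use. The worst-case additional cost lies between orders $\log(\sigma/\epsilon)$ and $\log^{10}(\sigma/\epsilon)$, and its exact order remains open. It is also open whether the result extends to rules that use several correlated constraints jointly.
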